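# Nonparametric Bayesian decompounding of bounded jumps in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of sampling from the posterior for the Lévy density of a $d$-dimensional compound Poisson process, given $n$ increments over intervals of fixed length. The density is supported on a known cube, where it lies between two known positive constants. The prior is a spline series with $J$ truncated gamma coefficients, where $n^\delta\le J\le n^{1-\delta}$. For every fixed intensity, we prove that the data augmentation Gibbs sampler, started from an explicit Fourier estimate, mixes in $O(\log n)$ sweeps at a total expected cost of $n^{1+o(1)}$ operations. This requires no smoothness. For Hölder densities and suitably chosen splines, the output converges at the minimax rate. If the sampling interval is short enough, the mixing bound holds from every starting point. In general it does not: we construct a smooth Lévy density for which a wrong branch of the logarithm of the characteristic function traps the sampler for exponentially many sweeps.

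## 1 Introduction

Consider the compound Poisson process
$$X_t=\sum_{j=1}^{M_t}Y_j ,$$
where $M$ is a Poisson process of intensity $\lambda_0$, and the jumps $Y_j\in\mathbb R^d$ have density $r_0$ and are independent of each other and of $M$. Decompounding is the recovery of the Lévy density $\nu_0=\lambda_0r_0$ from $X_\Delta,\dots,X_{n\Delta}$. We keep $\Delta$ fixed. For frequentist estimators, see [7, 10, 22].

Gugushvili, van der Meulen and Spreij [13] introduced a nonparametric Bayesian approach to this problem and obtained posterior contraction rates for the law of an increment. They identified computation of the posterior as a serious difficulty and left it aside. Rates for the jump density itself were later proved in [17] for a periodic model, and in [16] for approximate Bayesian computation. The samplers in [12, 14] use data augmentation [21]: they impute the unobserved jumps and then update the parameter. Runs of 500,000 iterations are used in [12]. We know of no bound on the mixing time of such samplers.

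This paper gives both upper and lower bounds. We assume that $\nu_0$ is supported on a known cube and has known positive upper and lower bounds there. In place of the Dirichlet mixture of [13], we use a spline prior with truncated gamma coefficients. We prove three statements about its Gibbs sampler.

1. At any fixed intensity, $O(\log n)$ sweeps suffice from every point of an $L^2$-ball of *fixed* radius around $\nu_0$. An explicit estimator lies in this ball, and the whole computation takes almost linear time.
2. If $\Delta$ is below a constant, $O(\log n)$ sweeps suffice from every starting point.
3. For some smooth $\nu_0$, there is a second $L^2$-ball of fixed radius from which exponentially many sweeps are needed.

For Hölder densities, the posterior being sampled also attains the minimax $L^2$-rate.

The closest results concern other nonlinear inverse problems. Nickl and Wang [18] obtained polynomial-time guarantees by proving that the posterior is log-concave near the truth; see also [1, 23]. We borrow this localization idea. Their algorithm is a Langevin chain for a modified likelihood. It needs a sufficiently smooth truth and a starting point in a neighborhood that shrinks as the dimension grows. Here the sampler is unmodified, the neighborhood does not shrink, and no power of the number of parameters enters the number of sweeps. Failure from a cold start was shown in [4], where it is caused by volume effects in high dimension. Our obstruction lies in the likelihood.

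For Gibbs samplers, [3] treats hierarchical models with a fixed number of global parameters, and [2] treats jointly log-concave targets. Augmentation by Gaussian and exponential family variables is analyzed in [8] and [11], respectively. In our problem the number of parameters grows, the latent variables are counts that need not be sub-Gaussian, and the posterior can be multimodal.

Section 2 describes the model and the algorithm, and Section 3 states the results. Section 4 derives them from four lemmas, which are proved in Section 5.

## 2 Preliminaries

We rescale time so that $\Delta=1$; this multiplies the Lévy density by $\Delta$. The data are the increments $Z_i=X_i-X_{i-1}$, $i\le n$. Let $S$ be a translate of $[0,1]^d$. For $0<a<b$, let $\mathcal V$ be the set of measurable functions $\nu$ with $a1_S\le\nu\le b1_S$. We write

- $\mathbb Q_\nu$ for the law of an increment when the Lévy density (or measure) is $\nu$;
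- $\mathbb Q_0$ for $\mathbb Q_{\nu_0}$;
- $\mathbb P_n$ for the empirical measure of the increments.

Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the number of parameters. An event determined by the data holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-k})$ for every $k$.

### 2.1 Likelihood

Put
$$p_\nu=\sum_{j\ge1}\frac{\nu^{*j}}{j!},\qquad \mathcal E_\nu=\delta_0+p_\nu ,$$
so that $\mathbb Q_\nu=e^{-\int\nu}\mathcal E_\nu$ and $\mathcal E_\nu*\mathcal E_{-\nu}=\delta_0$. For a number $x>0$, we abbreviate $p_{x1_S}$ and $\mathcal E_{x1_S}$ to $p_x$ and $\mathcal E_x$. For $\nu\in\mathcal V$, the $L^1$-, $L^2$- and $L^\infty$-norms of $p_{\pm\nu}$ are at most $e^b-1$.

Almost surely, each nonzero increment belongs to $D=\{z\ne0:p_a(z)>0\}$. The log-likelihood is
$$\ell(\nu)=-n\int\nu+\sum_{i:Z_i\ne0}\log p_\nu(Z_i).$$

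### 2.2 Prior

Let $B_1,\dots,B_J$ be the tensor product B-splines of a fixed order $q\ge1$ on $S$, with $m$ equal intervals per side. Thus $J=(m+q-1)^d$, and $q=1$ gives histograms. For $v\in\mathbb R^J$ write $\nu_v=\sum_kv_kB_k$, and put $w_k=\int B_k$.

We use the following standard facts [19]. The $B_k$ are nonnegative and sum to $1_S$. Each has support of diameter at most $C/m$ and overlaps a bounded number of the others. With $\|v\|$ the Euclidean norm and $|v|_\infty$ the maximum norm,
$$w_k\le \frac CJ,\qquad \frac cJ\|v\|^2\le\|\nu_v\|_2^2\le\frac CJ\|v\|^2,\qquad |v|_\infty\le C\|\nu_v\|_\infty. \tag{1}$$
These constants depend only on $q$ and $d$.

The prior is the law of $\nu_\theta$, where the $\theta_k$ are independent gamma variables with shape $\alpha_1$ and rate $\alpha_2$, conditioned to lie in $[a,b]$. Put $\Theta=[a,b]^J$ and $\Theta^+=[a/3,3b]^J$. In subscripts and arguments we write $\theta$ for $\nu_\theta$.

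For $\nu\in\mathcal V$, the coefficients $\theta_k=w_k^{-1}\int\nu B_k$ give a point of $\Theta$ with $\|\nu_\theta-\nu\|_2\to0$ as $m\to\infty$.

### 2.3 Posterior and Gibbs sampler

Denote the posterior on $\Theta$ by $\Pi_n$ and its density by $\pi_n$. One *sweep* from $\theta$ consists of two steps.

**Step 1.** For each $Z_i\ne0$, repeat the following trial until acceptance. Draw $j-1$ from the Poisson law with mean $b$, draw $y_1,\dots,y_{j-1}$ uniformly from $S$, and set $y_j=Z_i-\sum_{l<j}y_l$. Accept with probability $j^{-1}\prod_{l\le j}(\nu_\theta(y_l)/b)$.

Give each accepted jump $y$ the label $k$ with probability $\theta_kB_k(y)/\nu_\theta(y)$. Let $N_k$ be the total number of jumps with label $k$.

**Step 2.** Draw the new coordinates independently from the gamma laws with shapes $\alpha_1+N_k$ and rates $\alpha_2+nw_k$, conditioned to lie in $[a,b]$.

A trial succeeds with probability $e^{-b}p_\theta(Z_i)/b$. The accepted jumps have density $\prod_l\nu_\theta(y_l)/(j!\,p_\theta(Z_i))$, which is their exact conditional density given the increment. Hence $N=(N_k)$ has a law of the form
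$$\mathsf L_\theta(N)=\frac{A(N)\prod_k\theta_k^{N_k}}{G(\theta)},\qquad G(\theta)=\prod_{i:Z_i\neq0}p_\theta(Z_i). \tag{2}$$
Here $A(N)\ge0$ does not depend on $\theta$, and (2) makes sense for all $\theta\in(0,\infty)^J$.

The two steps sample the conditional laws of $\pi_n(\theta)\mathsf L_\theta(N)$. The resulting chain $(\theta^t)_{t\ge0}$ is therefore reversible with respect to $\Pi_n$. We write $P$ for its kernel and for its transition density.

Cost is measured in exact real arithmetic. Evaluating an elementary function, or drawing a uniform, Poisson or truncated gamma variable, counts as one operation.

### 2.4 Starting value

We use a discrete version of the distinguished logarithm estimator of [22]. Let $\phi_n$ be the empirical characteristic function, and let $L=\lceil\log n\rceil$. For $j\in\mathbb Z^d$ with $|j|_\infty\le L$, set
$$\hat\zeta_j=-\log\mathbb P_n\{0\}+\sum_{l=1}^{L^2}\operatorname{Log}\frac{\phi_n(2\pi jl/L^2)}{\phi_n(2\pi j(l-1)/L^2)},\qquad \tilde\nu(x)=\operatorname{Re}\sum_{|j|_\infty\le L}\hat\zeta_je^{-2\pi i j\cdot x},$$
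where $\operatorname{Log}$ is the principal logarithm. Choose $x_k$ in the support of $B_k$, and let $\hat\theta_k$ be the point of $[a,b]$ closest to $\tilde\nu(x_k)$. If one of the logarithms is undefined, put $\hat\theta_k=a$.

### 2.5 Distances

The total variation norm is denoted by $\|\cdot\|_1$, the Kullback–Leibler divergence by $\mathrm K$, and the chi-square divergence by $\chi^2$. Pinsker's inequality reads $\|\mu-\mu'\|_1^2\le2\mathrm K(\mu,\mu')$. We abbreviate $\mathrm K(\mathbb Q_0,\mathbb Q_\nu)$ to $\mathrm K(\nu)$.

A density $\mu$ on a convex set is *$\kappa$-log-concave* if $\log\mu(x)+\kappa\|x\|^2/2$ is concave. We shall use the Prékopa–Leindler inequality: if $0<s<1$ and nonnegative measurable functions satisfy $f_0(x)^{1-s}f_1(y)^s\le f((1-s)x+sy)$ for all $x,y$, then $(\int f_0)^{1-s}(\int f_1)^s\le\int f$. With $s=1/2$, it shows that a $\kappa$-log-concave law satisfies
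$$\mu(\mathcal A)\mu(\mathcal B)\le\exp\{-\kappa\operatorname{dist}(\mathcal A,\mathcal B)^2/4\}. \tag{3}$$

## 3 Main results

**Assumption 1.** The true Lévy density $\nu_0$ belongs to $\mathcal V$.

**Assumption 2.** The prior has fixed parameters $\alpha_1\ge1$ and $\alpha_2>0$, and $n^\delta\le J\le n^{1-\delta}$ for a fixed $\delta>0$.

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $\rho_0,c,C>0$ with the following properties.*

*(i) W.h.p., for all $\theta^0\in\Theta$ with $\|\nu_{\theta^0}-\nu_0\|_2\le\rho_0$ and all $t\ge1$,*
$$\|P^t(\theta^0,\cdot)-\Pi_n\|_1\le C\sqrt n\,e^{-ct}+e^{-cn}.$$

*(ii) W.h.p., $\|\nu_{\hat\theta}-\nu_0\|_2\le\rho_0$.*

*(iii) Fix $\varepsilon>0$. With probability tending to one, the data are such that computing $\hat\theta$, and performing a sweep from any state, each take at most $n^{1+\varepsilon}$ operations in expectation.*

Thus a posterior draw, accurate to any fixed inverse power of $n$, costs $n^{1+o(1)}$ operations. The next two results concern other starting points.

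**Theorem 2.** *For every $R>1$ there is $b_0=b_0(R,q,d)>0$ with the following property. If Assumptions 1 and 2 hold with $b/a\le R$ and $b\le b_0$, then w.h.p., for all $t\ge1$,*
$$\sup_{\theta^0\in\Theta}\|P^t(\theta^0,\cdot)-\Pi_n\|_1\le C\sqrt n\,e^{-ct}.$$

In the original time units, both $a$ and $b$ are proportional to $\Delta$. Theorem 2 therefore applies to every sufficiently small fixed $\Delta$.

**Theorem 3.** *Let $S=[0,1]^d$. There are $0<a<b$, functions $\nu_0,\nu_1\in\mathcal V$ that are infinitely differentiable on $S$, and $\rho_1>0$ such that, under Assumption 2, the following holds w.h.p. The posterior satisfies*
$$\Pi_n(\|\nu_\theta-\nu_0\|_1>2)\le e^{-cn},$$
*but for every $\theta^0\in\Theta$ with $\|\nu_{\theta^0}-\nu_1\|_2\le\rho_1$, the chain started at $\theta^0$ satisfies, conditionally on the data,*
$$\Pr\big(\|\nu_{\theta^t}-\nu_0\|_1>2\text{ for all }t\le e^{cn}\big)\ge1-Cn^{-1/2}.$$

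Finally, we bound the statistical error of the posterior.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Suppose that, on $S$, the function $\nu_0$ takes values in $(a,b)$ and is $\beta$-Hölder with $0<\beta\le q$. Then*
$$\mathbb E\int\|\nu_\theta-\nu_0\|_2^2\,\Pi_n(d\theta)\le C\big(J^{-2\beta/d}+J/n\big).$$
*The same bound holds for $\mathbb E\|\nu_{\theta^t}-\nu_0\|_2^2$ if $\theta^0=\hat\theta$ and $t\ge C\log n$.*

For $J\asymp n^{d/(2\beta+d)}$ this gives the rate $n^{-\beta/(2\beta+d)}$, which is minimax even when all jumps are observed; cf. [15]. Since $\int\nu\ge a$ on $\mathcal V$, the rate carries over to $r_0$. The rate itself is familiar [10, 16]. The new point is that it is attained by a posterior that can be sampled in almost linear time. Our constants depend on $a$, $b$ and $d$, and we have not tried to make them small.

**Remark 1.** An unknown $\beta\in[\beta_0,q]$ can be handled at the price of a logarithm. Take $\delta$ small and run $\lceil\log^2n\rceil$ sweeps from $\hat\theta$ for each permitted dyadic $m$. Call the outputs $\nu^{(J)}$. Following Lepski's rule, select the least $J$ such that $\|\nu^{(J)}-\nu^{(J')}\|_2\le2\sqrt{J'/n}\log n$ for all $J'>J$.

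Let $J_*\asymp n^{d/(2\beta+d)}$ be one of the levels. By Theorem 4 and Markov's inequality, with probability $1-O(1/\log n)$ all levels $J\ge J_*$ have error at most $\sqrt{J/n}\log n$. The selected output then has error at most $3\sqrt{J_*/n}\log n$.

**Remark 2.** If only $0\le\nu_0\le b'1_S$ is known, one can add an independent draw from $\mathbb Q_{1_S}$ to each increment. The new Lévy density $\nu_0+1_S$ satisfies Assumption 1 with $a=1/2$ and $b=b'+2$. Theorems 1 and 4 then apply to the posterior given these perturbed data.

## 4 Proofs of Theorems 1–4

The first two lemmas compare laws of increments.

**Lemma 1.** *For $\nu,\nu_0\in\mathcal V$,*
$$1+\chi^2(\mathbb Q_0,\mathbb Q_\nu)\le\exp\int_S\frac{(\nu_0-\nu)^2}{\nu}, \tag{4}$$
$$c\|\nu-\nu_0\|_2^4\le\mathrm K(\nu)\le a^{-1}\|\nu-\nu_0\|_2^2. \tag{5}$$

**Lemma 2.** *There is $C_0$ such that $W(z)=e^{C_0(1+\|z\|)}$ satisfies $p_{12b}\le Wp_{a/3}$. Under Assumption 1:*

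- *$W$ has all moments under $\mathbb Q_0$, and for each $\varepsilon>0$, $\max_iW(Z_i)\le n^\varepsilon$ w.h.p.;*
- *$|\log(d\mathbb Q_\nu/d\mathbb Q_0)|\le b+\log W$ for $\nu\in\mathcal V$;*
- *$\nu\mapsto\mathrm K(\nu)$ is $L^2$-continuous on $\mathcal V$.*

The third lemma applies to any augmentation by counts of the form (2).

**Lemma 3.** *Let $\mu$ be a positive continuous $\kappa_1$-log-concave density on a compact convex set $U\subset\Theta$. Suppose that $\operatorname{Cov}_{\mathsf L_\theta}(N)\le\kappa_2I$ for all $\theta\in\Theta^+$. Let $P_\mu$ be the kernel that draws $N$ from $\mathsf L_\theta$, and then draws $\theta'$ from the density proportional to $\mu(\theta')\mathsf L_{\theta'}(N)$. Then, for every law $\mu'$ with bounded density relative to $\mu$,*
$$\mathrm K(\mu'P_\mu,\mu)\le\frac{\mathrm K(\mu',\mu)}{1+\tau},\qquad\tau=\min\Big(\frac ab,\frac{a^2\kappa_1}{\kappa_2}\Big).$$

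The last lemma shows that $\kappa_1$ and $\kappa_2$ can both be taken of order $n/J$. This is why the contraction factor depends on neither $n$ nor $J$.

**Lemma 4.** *Let Assumptions 1 and 2 hold. There is $\rho>0$ such that, for each fixed $\varepsilon>0$, the following statements hold w.h.p.*

*(a) $\operatorname{Cov}_{\mathsf L_\theta}(N)\le C(n/J)I$ for all $\theta\in\Theta^+$.*

*(b) $-\nabla^2\ell(\theta)\ge c(n/J)I$ on $U=\{\theta\in\Theta:\|\nu_\theta-\nu_0\|_2\le\rho\}$. If $b/a\le R$ and $b\le b_0(R,q,d)$, this holds on all of $\Theta$.*

*(c) $|\log\pi_n(\theta)+n\mathrm K(\theta)|\le\varepsilon n$ for all $\theta\in\Theta$.*

*(d) $P(\theta,\cdot)\le e^{n\mathrm K(\theta)+\varepsilon n}\,\Pi_n$ for all $\theta\in\Theta$.*

*In addition, for each nonrandom $\theta\in\Theta$,*
$$\mathbb E\|\nabla\ell(\theta)\|^2\le Cn+Cn^2\|\nu_\theta-\nu_0\|_2^2/J. \tag{6}$$

Below we work on the event in Lemma 4, with $\varepsilon$ as small as required. We repeatedly use $J\log n=o(n)$. In particular, the volume of $\Theta$ is $e^{o(n)}$.

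### 4.1 Proofs of Theorems 1 and 2

*Mixing.* By (5), there is a constant $\gamma>0$ such that $\mathrm K\ge4\gamma$ on $\Theta\setminus U$. Lemma 4(c) gives
$$\Pi_n(\Theta\setminus U)\le e^{-3\gamma n}. \tag{7}$$
Take $\rho_0=\sqrt{a\gamma}$. For $\theta^0$ as in Theorem 1(i), we have $\mathrm K(\theta^0)\le\gamma$, so $P(\theta^0,\cdot)\le e^{2\gamma n}\Pi_n$ by Lemma 4(d). Since $\Pi_n$ is invariant, the same bound holds for $P^t(\theta^0,\cdot)$. Consequently,
$$P^t(\theta^0,\Theta\setminus U)\le e^{-\gamma n},\qquad t\ge1. \tag{8}$$

Let $\mu=\Pi_n(\cdot\mid U)$. The set $U$ is convex and the prior is log-concave. By Lemma 4(a,b), Lemma 3 applies to $\mu$ with a constant $\tau>0$. The kernel $P_\mu$ is a sweep in which Step 2 is repeated until its result lies in $U$.

Start a $P_\mu$-chain at time 1 from $P(\theta^0,\cdot)$ conditioned on $U$. This law has density at most $2e^{2\gamma n}$ relative to $\mu$, so its divergence from $\mu$ is at most $Cn$. The new chain can be coupled to agree with the original one until the latter leaves $U$. Lemma 3, Pinsker's inequality, (7) and (8) yield
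$$\|P^t(\theta^0,\cdot)-\Pi_n\|_1\le C\sqrt n(1+\tau)^{-t/2}+2(t+1)e^{-\gamma n}.$$
This proves (i) for $t\le n$. For $t>n$, use that the left side is nonincreasing in $t$.

Under the conditions of Theorem 2, Lemma 3 applies directly to $\mu=\Pi_n$. By (5) and Lemma 4(d), $\mathrm K(P(\theta^0,\cdot),\Pi_n)\le Cn$ for every $\theta^0$. Theorem 2 follows from Pinsker's inequality.

*Starting value.* The characteristic function of $\mathbb Q_0$ has modulus at least $e^{-2b}$, and its exponent is Lipschitz. The exponent changes by $O(1/L)$ between successive frequencies in the definition of $\hat\zeta_j$. With population quantities in place of empirical ones, the sum therefore telescopes, and $\hat\zeta_j$ becomes $\zeta_j=\int e^{2\pi ij\cdot x}\nu_0(x)\,dx$.

By Hoeffding's inequality, w.h.p. all the empirical quantities involved have error at most $n^{-1/3}$. Thus $\max_j|\hat\zeta_j-\zeta_j|\le CL^2n^{-1/3}$, and Parseval's identity gives $\|\tilde\nu-\nu_0\|_{L^2(S)}\to0$.

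Clipping $\tilde\nu$ to $[a,b]$ does not increase this error. The clipped function has Lipschitz constant at most $CL^{d+1}$, so it differs from $\nu_{\hat\theta}$ on $S$ by at most $CL^{d+1}/m\to0$. This proves (ii).

*Cost.* Computing $\hat\theta$ takes $O(nL^{d+2})$ operations. A trial in Step 1 has bounded expected cost. By Wald's identity, the expected cost of a sweep from any state is at most
$$Cn+C\sum_{i:Z_i\ne0}\frac1{p_a(Z_i)}.$$
By Lemma 2, w.h.p. all observations lie in $\{W\le n^{\varepsilon/2}\}$, and
$$\mathbb Q_0\big[p_a^{-1}1_{D\cap\{W\le n^{\varepsilon/2}\}}\big]\le\int_{W\le n^{\varepsilon/2}}W\le Cn^{\varepsilon/2}(\log n)^d.$$
Markov's inequality proves (iii). ∎

### 4.2 Proof of Theorem 3

Different Markov generators can have the same transition matrix at time one [20]. We take such a pair of random walks on the integers modulo 4 and lift it to $\mathbb R^d$. The two increment laws are then distinct, but they can be made arbitrarily close while a fixed likelihood barrier separates them.

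*Construction.* Let $x_0=(1/5,\dots,1/5)$, and choose $\omega$ with $\omega\cdot x_0=\pi/2$. For a finite measure $\sigma$, put $\psi(\sigma)=\int(e^{i\omega\cdot x}-1)\,\sigma(dx)$. Define
$$\sigma_0=\delta_{x_0}+(1+\pi)\delta_{3x_0},\qquad\sigma_1=(1+\pi)\delta_{x_0}+\delta_{3x_0}.$$
Then $\operatorname{Re}\psi(\sigma_0)=-2-\pi$, $\psi(\sigma_1)-\psi(\sigma_0)=2\pi i$, and $\psi(\delta_{4x_0})=0$.

For $j=0,1$, write $\mathbb Q_{\sigma_j}$ as the law of $T_jx_0$, with $T_j$ integer-valued. We have $\pi(i^l-i^{3l})\in2\pi i\mathbb Z$ for every integer $l$. Hence $\mathbb E\,i^{lT_0}=\mathbb E\,i^{lT_1}$, and we can couple $T_0$ and $T_1$ to agree modulo 4. The total variation distance between a Poisson law of mean $\Lambda$ and any fixed integer translate of it tends to zero as $\Lambda\to\infty$. Therefore
$$\varepsilon_\Lambda:=\|\mathbb Q_{\sigma_0+\Lambda\delta_{4x_0}}-\mathbb Q_{\sigma_1+\Lambda\delta_{4x_0}}\|_1\to0.$$

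Let $\varphi_\eta$ be a smooth probability density supported in $[0,\eta]^d$. For $\eta,\eta'<1/5$, set
$$\nu_j=(\sigma_j+\Lambda\delta_{4x_0})*\varphi_\eta+\Lambda\varphi_{\eta'}+\eta1_S,\qquad j=0,1.$$
The laws $\mathbb Q_{\nu_j}$ have the common convolution factor $\mathbb Q_{\Lambda\varphi_{\eta'}}$, which is absolutely continuous apart from an atom of mass $e^{-\Lambda}$. Continuity of translation in $L^1$ thus gives
$$\limsup_{\eta\to0}\|\mathbb Q_{\nu_0}-\mathbb Q_{\nu_1}\|_1\le\varepsilon_\Lambda+2e^{-\Lambda}.$$

Next, $|\nu_0-\nu_1|\le\pi\nu_1$ and $\|\nu_0-\nu_1\|_1\le2\pi$. By (4), $\chi^2(\mathbb Q_{\nu_0},\mathbb Q_{\nu_1})\le e^{2\pi^2}$ for all $\Lambda,\eta,\eta'$. The inequality $x\log x-x+1\le|x-1|^{3/2}$ and Cauchy–Schwarz give
$$\mathrm K(\mathbb Q_{\nu_0},\mathbb Q_{\nu_1})\le e^{\pi^2}\|\mathbb Q_{\nu_0}-\mathbb Q_{\nu_1}\|_1^{1/2}.$$

Put $\gamma=e^{-12}/64$. Choosing first $\Lambda$ large, then $\eta'$ small, and then $\eta$ small, we obtain
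$$\mathrm K(\nu_1)<\gamma,\qquad\operatorname{Re}\psi(\nu_0)\ge-6,\qquad|\psi(\nu_1)-\psi(\nu_0)-2\pi i|\le\tfrac14. \tag{9}$$
Fix $0<a<b$ such that both functions take values in $(a,b)$ on $S$.

*The barrier.* For $l\in\mathbb Z$, let
$$\mathcal A_l=\{\theta\in\Theta:|\psi(\nu_\theta)-\psi(\nu_0)-2\pi il|\le1\}.$$
Put $\mathcal A=\mathcal A_1$, $\mathcal B=\bigcup_{l\ne1}\mathcal A_l$ and $\mathcal C=\Theta\setminus(\mathcal A\cup\mathcal B)$. On $\mathcal A$ we have $\|\nu_\theta-\nu_0\|_1\ge(2\pi-1)/2>2$.

If $|z-1|\le1/2$, then $|\operatorname{Log}z|<1$. Hence, for $\theta\in\mathcal C$,
$$\|\mathbb Q_\theta-\mathbb Q_0\|_1\ge|e^{\psi(\nu_\theta)}-e^{\psi(\nu_0)}|\ge e^{-6}/2.$$
It follows that $\mathrm K\ge8\gamma$ on $\mathcal C$. By Lemma 4(c), $\Pi_n(\mathcal C)\le e^{-7\gamma n}$.

A sweep could also jump over $\mathcal C$. To bound this probability, use the coordinates $y_k=\sqrt{w_k\theta_k}$. On $\mathcal A\cup\mathcal B$,
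$$\int|e^{i\omega\cdot x}-1|^2\nu_\theta(x)\,dx=-2\operatorname{Re}\psi(\nu_\theta)\le14.$$
For $\theta\in\mathcal A$ and $\theta'\in\mathcal B$, factor $\theta_k-\theta_k'$ as a difference of squares and apply Cauchy–Schwarz. This gives
$$2\pi-2\le|\psi(\nu_\theta)-\psi(\nu_{\theta'})|\le2\sqrt{14}\,\|y-y'\|,$$
so $\|y-y'\|\ge1/2$.

Given $N$, the density of $y$ is proportional, on a box, to
$$\prod_ky_k^{2(\alpha_1+N_k)-1}e^{-(n+\alpha_2/w_k)y_k^2}.$$
It is $2n$-log-concave. In the stationary chain, two successive states are independent and identically distributed given the intermediate $N$. By (3), a transition from $\mathcal A$ to $\mathcal B$ has stationary probability at most $e^{-n/8}$. Altogether,
$$\int_{\mathcal A}P(\theta,\Theta\setminus\mathcal A)\,\Pi_n(d\theta)\le2e^{-7\gamma n}. \tag{10}$$

*Escape time.* By (9) and Lemma 2, we can choose $\rho_1>0$ such that $\|\nu_\theta-\nu_1\|_2\le2\rho_1$ implies $\theta\in\mathcal A$ and $\mathrm K(\theta)\le\gamma$. Given $\theta^0$ as in the theorem, take a cube of side $1/n$ in $\Theta$ that contains $\theta^0$. For large $n$ this cube lies in the ball just described.

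By Lemma 4(c), the uniform law on the cube is at most $e^{2\gamma n}\Pi_n$. A chain with this initial law obeys the same bound at all times. By (10), it leaves $\mathcal A$ during the first $e^{\gamma n}$ sweeps with probability at most $2e^{-4\gamma n}$.

The family (2) is exponential with natural parameter $\log\theta$. Lemma 4(a) therefore gives, for $\theta$ in the cube,
$$\mathrm K(\mathsf L_\theta,\mathsf L_{\theta^0})\le C(n/J)\|\log\theta-\log\theta^0\|^2\le C/n.$$
So the chain started at $\theta^0$ can be coupled to agree with the preceding one from time 1 on, except with probability $Cn^{-1/2}$. This proves the assertion about the chain. The assertion about $\Pi_n$ follows from (5) and Lemma 4(c). ∎

### 4.3 Proof of Theorem 4

By spline approximation [19], there is $\theta^*$ with $\|\nu_{\theta^*}-\nu_0\|_\infty\le CJ^{-\beta/d}$. The spline with coefficients $\nu_0(x_k)$ also converges uniformly to $\nu_0$. The last bound in (1) gives $\max_k|\theta_k^*-\nu_0(x_k)|\to0$, so $\theta^*\in U$ for large $n$.

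Put $V=-\log\pi_n$ and $\mu=\Pi_n(\cdot\mid U)$. Apply the divergence theorem to $(\theta-\theta^*)e^{-V(\theta)}$ on $U$. The boundary term is nonnegative by convexity, so
$$\int(\theta-\theta^*)\cdot\nabla V\,d\mu\le J.$$
By Lemma 4(b), with $\kappa=cn/J$,
$$(\theta-\theta^*)\cdot\nabla V(\theta)\ge\frac\kappa2\|\theta-\theta^*\|^2-\frac{\|\nabla V(\theta^*)\|^2}{2\kappa},\qquad\theta\in U.$$
Together with (1), these inequalities yield
$$\int\|\nu_\theta-\nu_{\theta^*}\|_2^2\,d\mu\le\frac{CJ}n+\frac{CJ}{n^2}\|\nabla V(\theta^*)\|^2.$$

The gradient of the log prior has squared norm at most $CJ$. Take expectations and use (6). The loss is bounded, so the exceptional data and the mass in (7) contribute $O(1/n)$. This proves the first bound. The second follows from Theorem 1(i,ii). ∎

## 5 Proofs of the lemmas

### 5.1 Proof of Lemma 1

We argue as in [13, Lemma 1]. The right side of (4) is the second moment of the likelihood ratio of the two Poisson processes of jumps. Passing to the sum of the jumps cannot increase this moment. This proves (4). The upper bound in (5) follows from $\mathrm K\le\log(1+\chi^2)$.

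For the lower bound we use the convolution logarithm, as in [7]. Put $\mu=\nu-\nu_0-\delta_0\int(\nu-\nu_0)$. Its convolution exponential is $\delta_0+\sigma$, where
$$\sigma=(\mathbb Q_\nu-\mathbb Q_0)*e^{\lambda_0}\mathcal E_{-\nu_0},\qquad\|\sigma\|_1\le e^{2b}\|\mathbb Q_\nu-\mathbb Q_0\|_1.$$

Suppose that $\|\sigma\|_1\le1/2$. The series for $\log(\delta_0+\sigma)$ then converges and has norm at most $2\|\sigma\|_1$. It equals $\mu$, because the two Fourier transforms are continuous, vanish at the origin, and have the same exponential. Thus $\|\nu-\nu_0\|_1\le2\|\sigma\|_1$.

If $\|\sigma\|_1>1/2$, then $\|\nu-\nu_0\|_1\le b\le2b\|\sigma\|_1$. In both cases, $\|\nu-\nu_0\|_2^2\le b\|\nu-\nu_0\|_1$ and Pinsker's inequality finish the proof. ∎

### 5.2 Proof of Lemma 2

Let $j_0=\lceil C_1(1+\|z\|)\rceil$ with $C_1$ large. We claim that
$$1_S^{*j}(z)\le C^{j_0}1_S^{*j_0}(z),\qquad j\ge j_0. \tag{11}$$
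Both convolutions factor over coordinates, so it suffices to treat a unit interval $S$. There are three cases.

- If $0\notin S$, the left side vanishes.
- If $0$ is an endpoint, say $S=[0,1]$, then $1_S^{*j}$ is nondecreasing on $(-\infty,j/2]$. Hence $1_S^{*(j+1)}(z)\le1_S^{*j}(z)$ for $j\ge j_0$.
- If $[-2s,2s]\subset S$ for some $s>0$, then $S$ contains the interval of radius $s$ around $z/j_0$. Hence $1_S^{*j_0}(z)\ge1_{[-s,s]}^{*j_0}(0)\ge(2s)^{j_0-1}/j_0$, whereas $1_S^{*j}\le1$.

This proves (11). Splitting the series for $p_{12b}$ at $j_0$ now gives
$$p_{12b}(z)\le(36b/a)^{j_0}\big(1+C^{j_0}e^{12b}\big)p_{a/3}(z),$$
which is the required envelope.

Since $\|Z_1\|$ is at most a constant times a Poisson variable, $W$ has all moments. Markov's inequality bounds $\max_iW(Z_i)$. The bound on the log-likelihood ratio follows from $p_a\le p_\nu\le p_b$. Finally, $\|p_\nu-p_{\nu'}\|_1\le e^b\|\nu-\nu'\|_1$, so dominated convergence gives continuity of $\mathrm K$. ∎

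### 5.3 Proof of Lemma 3

We combine an entropy decomposition of the kind used in [5, 9] with the Prékopa–Leindler argument of Bobkov and Ledoux [6]. Because $U$ is bounded in each coordinate, we need exponential moments of $N$ only in a bounded range.

Give $(\theta,N)$ the joint law $\mu(\theta)\mathsf L_\theta(N)$. Put
$$f(N)=\mathbb E\Big[\frac{d\mu'}{d\mu}(\theta)\,\Big|\,N\Big],\qquad g(\theta)=\mathsf L_\theta f.$$
Then $g$ is the density of $\mu'P_\mu$ relative to $\mu$. The function $f$ is positive and bounded, so $g$ is positive and smooth on $(0,\infty)^J$. By Jensen's inequality, $\mathbb E[f\log f]\le\mathrm K(\mu',\mu)$.

Define
$$\mathcal H(\zeta)=\sup_{|v|_\infty\le b}\{v\cdot\zeta-\kappa_1\|v\|^2/2\}.$$
For $x,y\in U$ and $z=(1-s)x+sy$, we have $x=z+s(x-y)$ and $|x-y|_\infty\le b$. Taylor's formula for $\log g$ and $\kappa_1$-log-concavity give
$$\big(g(x)^{1/(1-s)}\mu(x)\big)^{1-s}\mu(y)^s\le g(z)\mu(z)\exp\{s\mathcal H(\nabla\log g(z))+O(s^2)\},$$
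where the remainder is uniform in $x,y$. Apply the Prékopa–Leindler inequality. Both sides of the result equal 1 at $s=0$, and comparing their right derivatives gives
$$\int g\log g\,d\mu\le\int g\,\mathcal H(\nabla\log g)\,d\mu. \tag{12}$$

Fix $\theta\in U$ and $|v|_\infty\le b$. Put $\xi_k=v_k/\theta_k$ and $\mathsf L^f_\theta=f\mathsf L_\theta/g(\theta)$. Differentiating (2) shows that
$$v\cdot\nabla\log g(\theta)=\mathsf L_\theta^f\big[\xi\cdot(N-\mathsf L_\theta N)\big].$$
Tilting $\mathsf L_\theta$ by $e^{s\xi\cdot N}$ replaces $\theta_k$ by $\theta_ke^{s\xi_k}$. For $0\le s\le\tau\le a/b$, this new parameter lies in $\Theta^+$. The variational inequality for relative entropy and the covariance bound give
$$\begin{aligned}\tau\,v\cdot\nabla\log g(\theta)&\le\mathrm K(\mathsf L^f_\theta,\mathsf L_\theta)+\log\mathsf L_\theta e^{\tau\xi\cdot(N-\mathsf L_\theta N)}\\&\le\mathrm K(\mathsf L^f_\theta,\mathsf L_\theta)+\frac{\tau^2\kappa_2}{2a^2}\|v\|^2.\end{aligned}$$
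Since $\tau\kappa_2\le a^2\kappa_1$, we obtain $\tau\mathcal H(\nabla\log g(\theta))\le\mathrm K(\mathsf L_\theta^f,\mathsf L_\theta)$. Inserting this in (12) yields
$$\tau\int g\log g\,d\mu\le\int g\,\mathrm K(\mathsf L^f_\theta,\mathsf L_\theta)\,d\mu=\mathbb E[f\log f]-\int g\log g\,d\mu.$$
Rearranging proves the lemma. ∎

### 5.4 Proof of Lemma 4

In this proof, $o(1)$ denotes a quantity whose absolute value, maximized over the parameters, is w.h.p. below any fixed positive number. We use the following uniform law of large numbers.

**(U)** Suppose that a family of functions $f$ is indexed by a subset of $[-n,n]^{2J}$ and is bounded by a constant. Suppose also that it is $n^C$-Lipschitz in the index, for the supremum norm. Then $(\mathbb P_n-\mathbb Q_0)f=o(1)$.

Indeed, such a family has a $1/n$-net of size $e^{O(J\log n)}=e^{o(n)}$. Hoeffding's inequality and a union bound prove (U).

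**Proof of (a).** Let $\tilde N$ be the vector of label counts for a single increment, and write $|\tilde N|=\sum_k\tilde N_k$. For $\theta\in\Theta^+$ and $z\in D$, the bound $j\le2^{j-1}$ gives
$$\mathbb E_\theta\big[|\tilde N|\tilde N_k\mid z\big]=\frac{\theta_k}{p_\theta(z)}\sum_{j\ge1}\frac{j\,(B_k*\nu_\theta^{*(j-1)})(z)}{(j-1)!}\le\frac{3b\,(B_k*\mathcal E_{6b})(z)}{p_{a/3}(z)}=:F_k(z).$$
Set $F_k=0$ off $D$. On $D$ we have $\sum_kF_k\le p_{12b}/p_{a/3}\le W$.

Put $\bar p=\sum_{j\ge1}(6b)^j1_{(j+1)S}/j!$. Then $W\bar p$ is integrable, and $p_{6b}(z-x)\le\bar p(z)$ for $x\in S$. Hence $B_k*\mathcal E_{6b}\le B_k+w_k\bar p$.

For $\eta\le a$, the sets $D_\eta=\{z\in D:p_a(z)<\eta\}$ are disjoint from $S$, and they decrease to the empty set as $\eta\downarrow0$. The density of $\mathbb Q_0$ on $D$ is at most $Wp_{a/3}$. Therefore
$$\mathbb Q_0F_k\le\frac CJ,\qquad\mathbb Q_0[F_k1_{D_\eta}]\le\frac CJ\int_{D_\eta}W\bar p.$$

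A sum of independent variables in $[0,H]$ exceeds twice its mean by $x$ with probability at most $e^{-x/H}$. Apply this to $F_k$ and $F_k1_{D_\eta}$, restricted to $\{W\le H\}$, with $H=n^{\delta/2}$ and $x=\varepsilon n/(2J)$. By Lemma 2, w.h.p. the restriction removes no observation. Thus for each $\varepsilon\in(0,1)$ there is $\eta>0$ such that w.h.p.
$$\max_k(\mathbb P_n+\mathbb Q_0)F_k\le C/J,\qquad\max_k(\mathbb P_n+\mathbb Q_0)[F_k1_{D_\eta}]\le\varepsilon/J. \tag{13}$$

Given the data, counts for different increments are independent. By Cauchy–Schwarz, $(v\cdot\tilde N)^2\le|\tilde N|\sum_kv_k^2\tilde N_k$. Hence
$$\operatorname{Var}_{\mathsf L_\theta}(v\cdot N)\le n\sum_kv_k^2\,\mathbb P_nF_k\le C(n/J)\|v\|^2.$$

**Proof of (b).** Let $\theta\in\Theta$, and let $h=\nu_v$ satisfy $\|h\|_2=1$. Put $\bar h=\int h$. Then $|\bar h|\le\|h\|_1\le1$ and $\|v\|^2\le CJ$. Define
$$s_1=\frac{h*\mathcal E_\theta}{p_\theta},\qquad s_2=\frac{h*h*\mathcal E_\theta}{p_\theta}$$
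on $D$, and set both to zero elsewhere. Differentiation gives $-v^\top\nabla^2\ell(\theta)v=n\mathbb P_n(s_1^2-s_2)$, that is,
$$-\frac1nv^\top\nabla^2\ell(\theta)v=\mathbb P_n(s_1-\bar h)^2+2\bar h(\mathbb P_ns_1-\bar h)-(\mathbb P_ns_2-\bar h^2). \tag{14}$$

*The last two terms.* Put $\xi_k=v_k/\theta_k$, $V_1=\xi\cdot\tilde N$ and $V_2=V_1^2-\sum_k\xi_k^2\tilde N_k$. Differentiating the power series $\theta\mapsto p_\theta(z)$ shows that $s_i(z)=\mathbb E_\theta[V_i\mid z]$. In particular,
$$\max(s_1^2,|s_2|)\le a^{-2}\sum_kv_k^2F_k. \tag{15}$$

By (13) and (15), the integrals of $|s_1|$ and $|s_2|$ over $D_\eta$ can be made arbitrarily small, under both $\mathbb P_n$ and $\mathbb Q_0$. Clipping $s_1$ to $[-H,H]$ changes its integrals by at most $C/H$.

On $D\setminus D_\eta$, the denominators are at least $\eta$. There $|s_2|\le e^b/\eta$, because $\|h*h\|_\infty\le1$. Both functions are Lipschitz in $(\theta,v)$ on this set, with constants polynomial in $n$. Applying (U) to the restricted and clipped functions shows that $(\mathbb P_n-\mathbb Q_0)s_i=o(1)$.

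Unconditionally, under $\theta$, the $\tilde N_k$ are independent Poisson variables with means $\theta_kw_k$. With $\sigma^2=\sum_kv_k^2w_k/\theta_k\le C(q,d)/a$, the Poisson moment formulas give
$$\mathbb E_\theta V_1=\bar h,\quad\mathbb E_\theta V_2=\bar h^2,\quad\operatorname{Var}_\theta V_1=\sigma^2,\quad\operatorname{Var}_\theta V_2=2\sigma^4+4\bar h^2\sigma^2.$$
Write $\chi=\chi^2(\mathbb Q_0,\mathbb Q_\theta)^{1/2}$. Taking conditional expectations reduces variance, so Cauchy–Schwarz gives
$$|\mathbb Q_0s_1-\bar h|\le\chi\sigma,\qquad|\mathbb Q_0s_2-\bar h^2|\le2\chi(\sigma^2+\sigma). \tag{16}$$
The last two terms of (14) thus have total absolute value at most $\chi(4\sigma+2\sigma^2)+o(1)$.

*The first term.* Put $g=h+h*p_\theta-\bar hp_\theta$ and $T=4(e^b-1)$. Then $|g-h|\le T/2$, and
$$\mathbb P_n(s_1-\bar h)^2\ge\bar h^2\,\mathbb P_n\{0\}+(e^b-1)^{-2}\,\mathbb P_n[g^21_D].$$
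The function $g$ can be of order $\sqrt J$, so (U) does not apply to it. We isolate the unbounded part by setting
$$\Phi=h^2+\big\{\min(g^2,4T^2)-\min(h^2,T^2)\big\}.$$

We have $g^2/2\le\Phi\le5g^2$. For the upper bound, $|h|>T$ implies $h^2\le4g^2$. For the lower bound, $\Phi\ge g^2$ when $|g|\le2T$, and otherwise $\Phi\ge h^2+3T^2\ge g^2/2$.

The term in braces, multiplied by $1_D$, satisfies (U). To handle $h^2$, note that $B_kB_l1_D$ takes values in $[0,1]$ and has $\mathbb Q_0$-mean at most $C/J$. Bernstein's inequality gives
$$J\max_{k,l}\big|(\mathbb P_n-\mathbb Q_0)[B_kB_l1_D]\big|=o(1).$$
Each row of this matrix has boundedly many nonzero entries. Since $\|v\|^2\le CJ$, it follows that $(\mathbb P_n-\mathbb Q_0)[h^21_D]=o(1)$. Consequently, $\mathbb P_n[g^21_D]\ge\frac1{10}\mathbb Q_0[g^21_D]-o(1)$.

We have now shown that
$$-\frac1nv^\top\nabla^2\ell(\theta)v\ge e^{-b}\bar h^2+\frac{\mathbb Q_0[g^21_D]}{10(e^b-1)^2}-\chi(4\sigma+2\sigma^2)-o(1). \tag{17}$$

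*Positivity near $\nu_0$.* By definition, $g-\bar h\delta_0=(h-\bar h\delta_0)*\mathcal E_\theta$. Convolving with $\mathcal E_{-\nu_\theta}$ gives
$$h=g+g*p_{-\nu_\theta}-\bar hp_{-\nu_\theta}.$$
Hence $1\le e^b(\|g\|_2+|\bar h|)$, so $\|g\|_2^2+\bar h^2\ge e^{-2b}/2$.

The function $g$ vanishes almost everywhere off $D$. On $D_\eta$ we have $h=0$ and $|g|\le\min(T/2,\bar p+p_b)$. We can therefore fix $\eta$ such that $\int_{D_\eta}g^2\le e^{-2b}/4$ for all $\theta,v$. Then
$$\bar h^2+\int_{D\setminus D_\eta}g^2\ge e^{-2b}/4.$$
The density of $\mathbb Q_0$ on $D\setminus D_\eta$ is at least $e^{-b}\eta$. So the sum of the first two terms on the right of (17) is at least a positive constant.

By (4), $\chi\le C\|\nu_\theta-\nu_0\|_2$. For a small enough constant $\rho$, the right side of (17) is therefore bounded below by a positive constant on $U$. By homogeneity and (1), this proves the first assertion of (b).

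*Global positivity for small $b$.* Let $b/a\le R$, with $b$ small enough that $T\le1$ and $Rb\le1$. Then $\|g\|_{L^2(S)}\ge1/2$, so $\mathbb Q_0[g^21_D]\ge e^{-b}a/4$. The second term on the right of (17) is thus at least $c/(Rb)$, with $c$ an absolute constant.

On all of $\Theta$, we have $\chi^2\le e^{Rb}-1$ and $\sigma^2\le C(q,d)R/b$. The subtracted term is therefore at most $C(R,q,d)b^{-1/2}$. Taking $b_0$ small proves the second assertion.

**Proof of (c).** Let $f_\theta=\log(d\mathbb Q_\theta/d\mathbb Q_0)$, so that $\mathbb Q_0f_\theta=-\mathrm K(\theta)$. We have $|f_\theta|\le b+\log W$ and $|\partial_kf_\theta|\le1+W/a$.

For fixed $H$, (U) applies to $f_\theta1_{W\le H}$. The remainder is dominated by the single function $(b+\log W)1_{W>H}$. This function has exponential moments, and its mean tends to zero as $H\to\infty$. It follows that
$$n^{-1}\big(\ell(\theta)-\ell(\nu_0)\big)=-\mathrm K(\theta)+o(1).$$

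The prior density lies between $e^{-CJ}$ and $e^{CJ}$. By (5) and the approximation property in Section 2.2, for each $\varepsilon'>0$ and large $n$ we have $\mathrm K\le\varepsilon'$ on a subcube of $\Theta$ of fixed side length. The prior integral of $e^{-n\mathrm K}$ is therefore $e^{-o(n)}$. Bayes' formula gives (c).

**Proof of (d).** The logarithm of the $k$th density in Step 2 is Lipschitz on $[a,b]$ with constant $C(n+N_k)$. That density is therefore at most $C(n+N_k)\le Cne^{N_k/n}$. Put $|N|=\sum_kN_k$. By Lemma 2, w.h.p.
$$\mathsf L_\theta e^{|N|}=\frac{G(e\theta)}{G(\theta)}\le\prod_iW(Z_i)\le n^n.$$
Jensen's inequality gives, for all $\theta,\theta'\in\Theta$,
$$P(\theta,\theta')\le(Cn)^J\,\mathsf L_\theta e^{|N|/n}\le n(Cn)^J=e^{o(n)}.$$
Reversibility holds pointwise, so $P(\theta,\theta')/\pi_n(\theta')=P(\theta',\theta)/\pi_n(\theta)$. Now (d) follows from (c).

**Proof of (6).** We have $\partial_k\ell(\theta)=\sum_i(\theta_k^{-1}\mathbb E_\theta[\tilde N_k\mid Z_i]-w_k)$. The variances of these coordinates sum to at most $na^{-2}\sum_k\mathbb Q_0F_k\le Cn$. By (4), (16) and homogeneity,
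$$|v\cdot\mathbb E\nabla\ell(\theta)|\le Cn\|\nu_\theta-\nu_0\|_2\|\nu_v\|_2,\qquad v\in\mathbb R^J.$$
By (1), $\|\mathbb E\nabla\ell(\theta)\|^2\le Cn^2\|\nu_\theta-\nu_0\|_2^2/J$. Adding the two bounds proves (6). ∎

## References

1. Altmeyer, R.: Polynomial time guarantees for sampling based posterior inference in high-dimensional generalised linear models. arXiv:2208.13296
2. Ascolani, F., Lavenant, H., Zanella, G.: Entropy contraction of the Gibbs sampler under log-concavity. Preprint (2024)
3. Ascolani, F., Zanella, G.: Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. Ann. Statist. 52 (2024)
4. Bandeira, A.S., Maillard, A., Nickl, R., Wang, S.: On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. Philos. Trans. R. Soc. A 381 (2023)
5. Bauerschmidt, R., Bodineau, T.: A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal. 276 (2019)
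6. Bobkov, S.G., Ledoux, M.: From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. Geom. Funct. Anal. 10 (2000)
7. Buchmann, B., Grübel, R.: Decompounding: an estimation problem for Poisson random sums. Ann. Statist. 31 (2003)
8. Chen, Y., Chewi, S., Salim, A., Wibisono, A.: Improved analysis for a proximal algorithm for sampling. COLT (2022)
9. Chen, Y., Eldan, R.: Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS (2022)
10. Coca, A.J.: Adaptive nonparametric estimation for compound Poisson processes robust to the discrete-observation scheme. arXiv:1803.09849
11. Gu, A., Shi, B., Tian, K.: Functional stochastic localization. arXiv:2602.03999
12. Gugushvili, S., Mariucci, E., van der Meulen, F.: Decompounding discrete distributions: a non-parametric Bayesian approach. Scand. J. Stat. 47 (2020)
13. Gugushvili, S., van der Meulen, F., Spreij, P.: Nonparametric Bayesian inference for multidimensional compound Poisson processes. Mod. Stoch. Theory Appl. 2, 1–15 (2015)
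14. Gugushvili, S., van der Meulen, F., Spreij, P.: A non-parametric Bayesian approach to decompounding from high frequency data. Stat. Inference Stoch. Process. 21 (2018)
15. Kutoyants, Yu.A.: Statistical Inference for Spatial Poisson Processes. Springer (1998)
16. Nguyen, H.D.: On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648
17. Nickl, R., Söhl, J.: Bernstein–von Mises theorems for statistical inverse problems II: compound Poisson processes. Electron. J. Stat. 13 (2019)
18. Nickl, R., Wang, S.: On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. J. Eur. Math. Soc. 26 (2024)
19. Schumaker, L.L.: Spline Functions: Basic Theory, 3rd edn. Cambridge University Press (2007)
20. Speakman, J.M.O.: Two Markov chains with a common skeleton. Z. Wahrscheinlichkeitstheorie verw. Geb. 7 (1967)
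21. Tanner, M.A., Wong, W.H.: The calculation of posterior distributions by data augmentation. J. Amer. Statist. Assoc. 82 (1987)
22. van Es, B., Gugushvili, S., Spreij, P.: A kernel type nonparametric density estimator for decompounding. Bernoulli 13 (2007)
23. Wang, S.: Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability. arXiv:2601.09007
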